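\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\LS}{LS}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{The Block Lawson-Hanson Algorithm:\\
Finite Convergence from One Projection Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dessole, Dell'Orto and Marcuzzi showed that the Lawson-Hanson algorithm with
Deviation Maximization (LHDM) solves the NonNegative Least Squares (NNLS)
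problem in finitely many steps. We give a short, self-contained proof of their
theorem. It rests on one observation: each search direction is mapped by the
matrix to an orthogonal projection of the current residual. The proof uses no
singular value estimate, matrix factorization or linear independence, and it
holds for all values of the parameters of the method.
\end{abstract}

\medskip

AMS: 65K05, 65F20, 90C20

\section{Introduction}

The NonNegative Least Squares (NNLS) problem asks for the point nearest to a
given vector in the cone generated by the columns of a matrix. It is a basic
step in nonnegative factorizations and a tool for sparse recovery \cite{FK}.

The active set method of Lawson and Hanson \cite[Chapter 23]{LH} brings one
column at a time into the passive set. Dessole, Marcuzzi and Vianello
\cite{DMV} accelerated it by bringing in a block of columns, chosen by deviation
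maximization \cite{DM}, but their variant may cycle. Dessole, Dell'Orto and
Marcuzzi \cite{DDM} added a loop that shortens the block until the entering
coefficients are positive. Their main result \cite[Theorem 3]{DDM} is that the
resulting algorithm, LHDM, stops after finitely many steps at a primal and a
dual solution.\footnote{Our references to \cite{DDM}, and our comments on its
proofs, concern the arXiv text of August 2021. We have not compared the proofs
in the journal version.} Their proof obtains linear independence from a singular
value bound in \cite{DM}, and the sign of an entering coefficient from
\cite[Lemma 23.17]{LH}. It then derives descent by identifying the minimizers of
two least squares problems and differentiating along the search direction, and
it treats the inner loop by following the leading index of the block.

The closest general result is that of Fujishige, Kitahara and V\'egh
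\cite[Theorem 3.1]{FKV}. They prove finite convergence, without linear
independence, for methods that alternate an update with an inner loop of
Lawson-Hanson type. Their theorem assumes that the update strictly improves
every nonoptimal point. To apply it to LHDM one must still prove that the
shortened block is nonempty and that it yields strict descent.

Here we prove the whole theorem directly. If $\vx$ is the iterate, $\vr$ its
residual and $\vy$ the next least squares solution, then
\[
  A(\vy-\vx)=\Pi\vr,
\]
where $\Pi$ is the orthogonal projector onto the span of the columns in use. The
single number $\|\Pi\vr\|^2$ gives the sign of the entering coefficient, the
strict descent of the first move and the monotonicity of the later ones. No
other auxiliary result is needed. Of the selection rule we use only that the
\emph{first} index of the block has a positive dual variable.

The ingredients are classical, and our contribution is to reduce the theorem to
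them. Counting passive sets is the argument of Lawson and Hanson \cite{LH} and
of Wolfe \cite{Wolfe}. Reading the sign of a released variable from an inner
product is familiar in quadratic programming, see \cite[Theorem 16.5]{NW}. The
case $\alpha=1$ of \eqref{eq:descent} below is the Pythagorean identity in
\cite[Lemma 4.2]{FKV}, and allowing dependent passive columns also follows
\cite{FKV}.

Section \ref{sec:nnls} states the algorithm and contains the complete proof.
Section \ref{sec:qr} discusses the triangular solves used to implement it.
Section \ref{sec:examples} gives two examples concerning steps of the original
argument that we avoid, and Section \ref{sec:conclusions} sums up.

\section{Block active set algorithms for nonnegative least squares}
\label{sec:nnls}

Let $A=(\va_1\ \dots\ \va_n)\in\mathbb{R}^{m\times n}$ and
$\vb\in\mathbb{R}^m$. We work in exact arithmetic, with the Euclidean norm, on
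the problem
\begin{equation}\label{eq:nnls}
  \min_{\vx}\|A\vx-\vb\|^2,\qquad \text{s.t. } \vx\ge 0 .
\end{equation}
The residual and the dual vector at $\vx$ are $\vr=\vb-A\vx$ and $\vw=A^T\vr$.
The Karush-Kuhn-Tucker conditions read
\begin{equation}\label{eq:kkt}
  \vx\ge 0,\qquad \vw\le 0,\qquad \vw^T\vx=0 .
\end{equation}
When they hold, $\vx$ solves \eqref{eq:nnls}, because for every $\vz\ge0$
\[
  \|\vb-A\vz\|^2=\|\vr\|^2-2\vw^T\vz+\|A(\vz-\vx)\|^2\ge\|\vr\|^2 ,
\]
and $\vw$ is called the dual solution vector.

For a set $S$ of indices, let $A_S$ be the corresponding column submatrix and
$\Pi_S$ the orthogonal projector onto its range, with $\Pi_\emptyset=0$. A
\emph{least squares solution on $S$} is a vector $\vy\in\mathbb{R}^n$ that
vanishes outside $S$ and satisfies $A\vy=\Pi_S\vb$. One always exists, and
$\LS(S)$ stands for any one of them.

\subsection{The LHDM algorithm}

Algorithm \ref{alg:lhdm} is \cite[Algorithm 3]{DDM}, written without the
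iteration counter and the QR updates that serve to compute $\LS$. We also omit
the outer test that the passive set $P$ is not all of $\{1,\dots,n\}$, since in
that case $\vw=0$ and the loop stops anyway.

\begin{algorithm}[ht]
\caption{LHDM$(A,\vb)$}
\label{alg:lhdm}
\begin{algorithmic}[1]
\State $P=\emptyset$, $\vx=0$, $\vw=A^T\vb$
\While{$\max\vw>0$} \Comment{outer loop} \label{l:test}
  \State select a list $J=(j_1,\dots,j_k)$ of distinct indices outside $P$
         \label{l:select}
  \State $\vy=\LS(P\cup J)$
  \While{$y_j\le0$ for some $j\in J$} \Comment{pruning loop}
    \State delete the last index of $J$, and set $\vy=\LS(P\cup J)$
  \EndWhile
  \State $P=P\cup J$
  \While{$y_i\le0$ for some $i\in P$} \Comment{inner loop}
    \State $\alpha=\min\{x_i/(x_i-y_i):\ i\in P,\ y_i\le0\}$ \label{l:alpha}
    \State $\vx=\vx+\alpha(\vy-\vx)$ \label{l:move}
    \State $P=\{i\in P:\ x_i>0\}$, $\vy=\LS(P)$
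  \EndWhile
  \State $\vx=\vy$, $\vw=A^T(\vb-A\vx)$ \label{l:accept}
\EndWhile
\State \Return $\vx$, $\vw$
\end{algorithmic}
\end{algorithm}

In LHDM, line \ref{l:select} is carried out by deviation maximization, with
parameters $\tau_1,\tau_2,\delta,k_{\max}$. Put $\vc_i=\va_i-\Pi_P\va_i$. The
list starts with an index $j_1$ at which $\vw$ is largest. Then at most
$k_{\max}$ further candidates $i$ are examined, each satisfying
$w_i\ge\tau_1\max\vw$ and $\|\vc_i\|\ge\tau_2\max_l\|\vc_l\|$. A candidate is
appended if the cosine between $\vc_i$ and $\vc_j$ has modulus less than
$\delta$ for every $j$ already listed. Whatever the parameters are, the test in
line \ref{l:test} ensures that
\begin{equation}\label{eq:rule}
  w_{j_1}>0 .
\end{equation}

\subsection{Finite convergence}

\begin{lemma}\label{lem:projection}
Let $\vx$ vanish outside $S$, with residual $\vr$ and dual vector $\vw$, and let
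$\vy=\LS(S)$. Then, for every real $\alpha$,
\begin{align}
  \vw^T(\vy-\vx)&=\|\Pi_S\vr\|^2, \label{eq:sign}\\
  \|\vb-A(\vx+\alpha(\vy-\vx))\|^2
    &=\|\vr\|^2-\alpha(2-\alpha)\|\Pi_S\vr\|^2. \label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Since $A\vy=\Pi_S\vb$ and $A\vx=\Pi_SA\vx$, we have $A(\vy-\vx)=\Pi_S\vr$. The
left-hand sides are therefore $\vr^T\Pi_S\vr$ and $\|\vr-\alpha\Pi_S\vr\|^2$,
and $\vr^T\Pi_S\vr=\|\Pi_S\vr\|^2$.
\end{proof}

The next statement contains \cite[Theorem 3]{DDM}.

\begin{theorem}\label{thm:main}
For every $A$ and $\vb$, and for deviation maximization or any other selection
rule satisfying \eqref{eq:rule}, Algorithm \ref{alg:lhdm} stops after fewer than
$2^n$ outer iterations. In each of them the pruning loop and the inner loop make
at most $n$ passes each. On termination, $\vx$ solves \eqref{eq:nnls} and $\vw$
is the dual solution vector.
\end{theorem}

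\begin{proof}
We show along the way that, whenever line \ref{l:test} is reached,
\begin{equation}\label{eq:invariant}
  \vx \text{ is a least squares solution on } P
  \quad\text{and}\quad \vx_P>0 .
\end{equation}
This holds at the start. It implies $\vr=\vb-\Pi_P\vb$, hence $\vw_P=0$ and
$\vw^T\vx=0$. So if the algorithm stops, \eqref{eq:kkt} holds. Otherwise an
outer iteration begins, and $\va_{j_1}^T\vr=w_{j_1}>0$ gives
\begin{equation}\label{eq:nonzero}
  \Pi_S\vr\ne0\qquad\text{for every } S \text{ containing } j_1 .
\end{equation}

\emph{Pruning loop.} If $J$ consists of $j_1$ alone, then $\vw_P=0$,
\eqref{eq:sign} and \eqref{eq:nonzero} give
\[
  w_{j_1}y_{j_1}=\vw^T(\vy-\vx)=\|\Pi_{P\cup J}\,\vr\|^2>0 ,
\]
so $y_{j_1}>0$. Thus the loop ends with $j_1\in J$ and $\vy_J>0$, and it leaves
$\vx$ unchanged.

\emph{Inner loop.} Every index $i$ in line \ref{l:alpha} has $x_i>0$: in the
first pass because $\vy_J>0$ forces $i$ to lie in the old passive set, and
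afterwards by the definition of $P$. Hence $0<\alpha\le1$. By the choice of
$\alpha$, line \ref{l:move} keeps $\vx$ nonnegative and zero outside $P$, and it
annihilates $x_i$ at an index attaining the minimum. So $P$ shrinks in every
pass, the loop ends, and line \ref{l:accept} restores \eqref{eq:invariant}.

\emph{Outer loop.} Line \ref{l:accept} is a move as in line \ref{l:move}, with
$\alpha=1$. By \eqref{eq:descent}, no move increases the norm of the residual.
The first move of the iteration decreases it strictly, by \eqref{eq:nonzero}. At
line \ref{l:test} this norm equals $\|\vb-\Pi_P\vb\|$, so none of the $2^n$ sets
$P$ occurs there twice.
\end{proof}

In particular the initial set $P=\emptyset$ never recurs, so the inner loop
always ends with a nonempty passive set. For the class of rules in Theorem
\ref{thm:main} an exponential bound is unavoidable: the class includes the rule
of Lawson and Hanson, for which Disser and Mosis \cite[Corollary 3]{DiMo} give
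instances with exponentially many insertions.

\section{Solving the subproblems by QR decomposition}\label{sec:qr}

In \cite{DDM} the vector $\LS(S)$ is found by back substitution with the
triangular factor of $A_S$, which presupposes that $A_S$ has full column rank.
Theorem \ref{thm:main} does not depend on how $\LS(S)$ is computed. For
completeness, we check that back substitution is legitimate when $\delta$ is
small.

\begin{proposition}\label{prop:rank}
Suppose that $\tau_1>0$ and that deviation maximization returns at most $k$
indices, where $(k-1)\delta\le1$. Then $A_S$ has full column rank in every call
$\LS(S)$ of Algorithm \ref{alg:lhdm}.
\end{proposition}

\begin{proof}
Assume inductively that $A_P$ has full column rank when $J$ is selected. The
vectors $\vc_j$, $j\in J$, are nonzero because $\vc_j^T\vr=w_j>0$. The matrix of
their cosines is strictly diagonally dominant, hence nonsingular. So they are
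independent, and therefore so are the columns of $A_{P\cup J}$. The pruning and
inner loops only delete columns.
\end{proof}

This covers the choice $\delta\le\tau_2/(k_{\max}-1)$, $\tau_2<1$, of
\cite[Theorem 2]{DDM} for blocks of at most $k_{\max}$ indices. For other
choices the triangular factor can be singular, as Example \ref{ex:rank} shows.
One may then take any least squares solution, as in Algorithm \ref{alg:lhdm}, or
let the pruning loop also delete the last index whenever the factor is singular.
The proof of Theorem \ref{thm:main} applies to the second option as well. Indeed
$\vr$ is orthogonal to the columns of $A_P$ but not to $\va_{j_1}$, so appending
$\va_{j_1}$ preserves full column rank, and $j_1$ is never pruned.

\section{Numerical examples}\label{sec:examples}

The proof in \cite{DDM} asserts that the selected columns are independent and
that $j_1$ survives the inner loop. Neither assertion holds in general, and our
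proof uses neither. Both examples below have the parameters of the experiments
in \cite{DDM}, namely $\tau_1=0.6$, $\tau_2=0.15$, $\delta=0.9$ and
$k_{\max}=32$.

\begin{example}[Dependent columns]\label{ex:rank}
Let
\[
  A=\begin{pmatrix}5&4&4\\0&3&-3\end{pmatrix},\qquad
  \vb=\begin{pmatrix}1\\0\end{pmatrix}.
\]
At the start $\vw=(5,4,4)^T$, all columns have norm $5$, and the cosines are
$4/5$, $4/5$ and $7/25$. Thus three columns in $\mathbb{R}^2$ are selected. The
same happens for $k_{\max}=2$ and $\tau_2=\delta=0.9$, although then
$\delta\le\tau_2/(k_{\max}-1)$, because the rule as printed in \cite{DDM} admits
$k_{\max}$ candidates in addition to $j_1$.
\end{example}

\begin{example}[The leading index leaves]\label{ex:leave}
Let
\[
  A=\begin{pmatrix}20&4&1\\0&1&0\\0&0&1\end{pmatrix},\qquad
  \vb=\begin{pmatrix}1\\5\\4\end{pmatrix}.
\]
At the start $\vw=(20,9,5)^T$, so $J=(1)$ and the first iteration gives
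$\vx=(1/20,0,0)^T$. Now $\vw=(0,5,4)^T$ and $\vc_2,\vc_3$ are orthonormal, so
$J=(2,3)$ and $j_1=2$. The least squares solution is $(-23/20,5,4)^T$, and
nothing is pruned. The inner loop removes index $1$ and finds
$\vy=(0,-1/9,49/18)^T$. It then removes index $2=j_1$ and ends with $P=\{3\}$
and $\vx=(0,0,5/2)^T$. This point is optimal, since $\vw=(-30,-1,0)^T$. The run
is the same for every $\delta>0$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Finite convergence of LHDM follows from the identity $A(\vy-\vx)=\Pi_S\vr$ and a
count of passive sets. The thresholds and the cosine test of deviation
maximization affect conditioning and speed, but not termination. In exact
arithmetic, any rule may fill the block once its first index has a positive dual
variable.

\end{document}
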